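\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\lceil #1\rceil_{\delta}}
\begin{document}

\title{Approximation Schemes for the Maximum Lateness with Release Times under
Precedence Constraints or Several Non-Availability Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kacem and Kellerer gave polynomial time approximation schemes for the maximum
lateness on one machine with release times and tails in four scenarios: a
common deadline, the Pareto frontier with the makespan, one machine
non-availability interval, and one operator non-availability interval. We
extend their results in two directions. First, all four scenarios admit
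efficient schemes under arbitrary precedence constraints. The running time for
$n$ jobs and $e$ precedence arcs is $(1/\eps)^{O(1/\eps)}(n\log n+e)$. Second,
we treat independent jobs on $m$ identical machines with $k\geq1$
non-availability intervals of either type. For fixed $m$, $k$ and $\eps$, we
compute a $(1+\eps)$-approximation that respects every interval exactly, in time
$P^{k-1}$ times a polynomial in the input length. Here $P$ is the total
processing time. For every $k\geq2$ the exponent $k-1$ is optimal under the
Strong Exponential Time Hypothesis, even on one machine. Unless
$\mathrm{P}=\mathrm{NP}$, the two extensions cannot be combined.
\end{abstract}

\section{Introduction}

Let $J=\{1,\ldots,n\}$ be a set of jobs to be processed without preemption. Job
$j$ has a processing time $p_j\geq1$, a release time (head) $r_j\geq0$ and a
delivery time (tail) $q_j\geq0$. All data are integers. A schedule assigns to
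$j$ a start $s_j\geq r_j$ and a completion time $C_j=s_j+p_j$. The objective is
the maximum lateness $L_{\max}=\max_j(C_j+q_j)$, whose optimal value is written
$L^*$. We put $C_{\max}=\max_jC_j$, $p(Y)=\sum_{j\in Y}p_j$ and $P=p(J)$, and
we write $|I|$ for the binary length of an instance $I$. Precedence constraints
form a partial order $\prec$, given by an acyclic graph with $e$ arcs. Jobs are
numbered so that $i\prec j$ implies $i<j$.

An open interval $]T_1,T_2[$ is a \emph{machine non-availability} (MNA) interval
if no job may be in process during it. It is an \emph{operator
non-availability} (ONA) interval if no job may start or complete in it. A job
with $s_j\leq T_1$ and $C_j\geq T_2$ \emph{straddles} the interval, which is
allowed only in the ONA case. We study five scenarios.

\begin{itemize}
\item Scenario 1 ($\Pi_1$): one machine, precedence constraints and a common
deadline $d$, written $1|r_j,prec,C_{\max}\leq d|L_{\max}$.
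\item Scenario 2 ($\Pi_2$): the Pareto frontier of
$1|r_j,prec|L_{\max},C_{\max}$.
\item Scenario 3 ($\Pi_3$): one machine, precedence constraints and one MNA
interval, written $1,h_1|r_j,prec|L_{\max}$.
\item Scenario 4 ($\Pi_4$): the same with one ONA interval, written
$1,ONA|r_j,prec|L_{\max}$.
\item Scenario 5 ($\Pi_5$): independent jobs on $m$ identical machines, with
$k\geq1$ intervals in total. Each interval belongs to one machine and has either
type, and the intervals of a machine are disjoint. An MNA interval may have
$T_2=\infty$, which models a deadline for its machine.
\end{itemize}

A \emph{$\rho$-approximation algorithm} returns a feasible schedule with
$L_{\max}\leq\rho L^*$ whenever a feasible schedule exists. A \emph{PTAS}
achieves $\rho=1+\eps$ in polynomial time for each fixed $\eps$. It is
\emph{efficient} (an \emph{EPTAS}) if the degree of the polynomial does not
depend on $\eps$. Throughout, $0<\eps\leq1/2$, and running times count
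arithmetic operations.

Without deadlines or intervals, the one-machine problem is already strongly
NP-hard \cite{LRB}. Hall and Shmoys gave approximation schemes for it
\cite{HS92}, for parallel machines \cite{HS89} and for one machine with
precedence constraints \cite{HS90}. Mastrolilli \cite{Mas} obtained schemes that
run in linear time for fixed $\eps$. These schemes round the release times,
which can destroy feasibility when a deadline or an interval must be respected
exactly.

Without release times, one interval of either type admits a fully polynomial
scheme; see Kacem, Kellerer and Seifaddini \cite{KKS}. ONA intervals were studied
for the makespan in \cite{Bra,Rap}. Diedrich et al.\ \cite{DJPT} gave a PTAS for
the makespan with MNA intervals on a fixed number of machines, one of which is
always available. Their jobs have neither heads nor tails. For the exact
solution of $Pk|r_j|C_{\max}$, Bringmann, D\"urr and W\k{e}grzycki \cite{BDW}
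recently proved that the classical factor $P^{k-1}$ is optimal under the Strong
Exponential Time Hypothesis (SETH).

The closest work is that of Kacem and Kellerer \cite{KK}. They gave a PTAS for
each of Scenarios 1--4 \emph{without} precedence constraints, by enumerating
$n^{O(1/\eps)}$ modified instances. We know of no later improvement for these
problems. Our results are the following.

\begin{enumerate}
\item Each of $\Pi_1,\ldots,\Pi_4$ has an EPTAS under arbitrary precedence
constraints, with running time $(1/\eps)^{O(1/\eps)}(n\log n+e)$
(Theorems~\ref{t:12} and~\ref{t:34}). As in \cite{KK}, nothing is lost in the
makespan in $\Pi_2$.
\item $\Pi_5$ has a $(1+\eps)$-approximation algorithm with running time
$f(k,m,\eps)\,|I|^{O(k)}P^{k-1}$ (Theorem~\ref{t:5}). This is an EPTAS when
$k=1$ and $m$ is fixed. It is pseudo-polynomial for fixed $m$ and $k\geq2$.
\item Under SETH, the exponent $k-1$ cannot be lowered for any fixed $m$ and
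$k\geq2$. This holds for every ratio below $3/2$, and for every constant ratio on
one machine. Moreover, two intervals together with precedence constraints
exclude every constant ratio in pseudo-polynomial time, unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{t:low}).
\end{enumerate}

Several ingredients are known. Tightening the dates of long jobs before running
Schrage's algorithm, and propagating dates along precedence arcs, come from
\cite{HS92,HS90,KK}. Guessing a straddling job and its approximate start comes
from \cite{KKS,KK}. Other borrowed ideas are credited where they are used.

Section~2 collects the facts we need about Schrage's algorithm. Sections~3 and~4
treat the first four scenarios. Section~5 gives the scheme for $\Pi_5$,
Section~6 the lower bounds, and Section~7 our conclusions. Two longer proofs are
in the appendices.

\section{Schrage's Algorithm}

Let $X$ be a set of jobs with heads $r_j$ and due dates $d_j$. In this section
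$p_j=0$ is allowed. Whenever the machine is free and some job is waiting,
Schrage's algorithm starts a waiting job with the smallest due date. Ties go to
the smallest index. If $i\prec j$ implies $r_i\leq r_j$ and $d_i\leq d_j$, the
resulting schedule respects $\prec$.

For $Y\neq\emptyset$ let $r(Y)=\min_{j\in Y}r_j$ and $d(Y)=\max_{j\in Y}d_j$.
Define
\[
C(X)=\max_{\emptyset\neq Y\subseteq X}\{r(Y)+p(Y)\},\qquad
\omega(X)=\max_{\emptyset\neq Y\subseteq X}\{r(Y)+p(Y)-d(Y)\},
\]
with $C(\emptyset)=0$. Every schedule of $X$ has makespan at least $C(X)$. A
schedule that never idles while a job is waiting has makespan exactly $C(X)$,
as one sees by taking for $Y$ its last busy period. In particular, this holds
for Schrage's schedule. If some schedule meets all due dates, then
$\omega(X)\leq0$.

Fix $\delta>0$, and let $\up{x}$ be $x$ rounded up to a multiple of $\delta$.

\begin{lemma}\label{l:sch}
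Suppose that for all $b,j\in X$,
\begin{equation}\label{e:S}
p_b>\delta\ \text{ and }\ d_j<d_b\quad\Longrightarrow\quad r_j\leq r_b .
\end{equation}
Then $C_c\leq d_c+\omega(X)+\delta$ for every job $c$ in Schrage's schedule.
\end{lemma}

\begin{proof}
Let $Y$ be the longest sequence of consecutive jobs that ends with $c$, contains
no idle time and has $d(Y)=d_c$. Let $t$ be its start. If $Y$ opens the schedule
or follows idle time, then $t=r(Y)$. Otherwise $Y$ directly follows a job $b$
with $d_b>d_c$. No job of $Y$ was waiting when $b$ started, so
$r(Y)>s_b\geq r_b$. By (\ref{e:S}) we have $p_b\leq\delta$, and hence
$t\leq r(Y)+\delta$. In both cases
$C_c=t+p(Y)\leq d_c+\omega(X)+\delta$.
\end{proof}

The next procedure removes a small excess of makespan. Given $H\subseteq X$,
$TRIM(X,H)$ collects the jobs of $X\setminus H$ in decreasing lexicographic order
of $(r_j,j)$. It returns the collected set $R$ as soon as $p(R)\geq2\delta$ or no
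job is left.

\begin{lemma}\label{l:trim}
Suppose that $p_j\leq\delta$ on $X\setminus H$, $C(H)\leq T$ and
$C(X)\leq T+2\delta$. Then $p(R)\leq3\delta$ and $C(X\setminus R)\leq T$.
\end{lemma}

\begin{proof}
The first bound is clear. Let $\emptyset\neq Y\subseteq X\setminus R$. If
$Y\subseteq H$, then $r(Y)+p(Y)\leq T$. Otherwise $p(R)\geq2\delta$ and
$r(Y\cup R)=r(Y)$, so $r(Y)+p(Y)\leq C(X)-p(R)\leq T$.
\end{proof}

\section{EPTAS for the first and second scenarios}

The first four scenarios all reduce to one task: approximate $L_{\max}$ without
delaying one designated job $z$ at all. We allow $p_z=0$. A sequence of jobs is
identified with its earliest-start schedule for the original heads. Put
\[
N=\lceil18/\eps\rceil,\quad U=\max_jr_j+P+\max_jq_j,\quad \delta=U/N,\quad
B=\{j:p_j>\delta\}\cup\{z\}.
\]
Then $|B|\leq N$, and every sequence has $U/3\leq L_{\max}\leq U$.

\medskip\noindent\textbf{Algorithm $LIST(I,z,\eps)$}
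\begin{description}
\item[\textsc{Input:}] A one-machine instance $I$ with precedence constraints, a
job $z$ and an accuracy $\eps$.
\item[\textsc{Output:}] A list of sequences, one for each choice of numbers $L$
and $g_b$ ($b\in B$) in $\{0,\delta,\ldots,N\delta\}$, built as follows.
\end{description}
\begin{enumerate}
\item Let $g_j=\up{L-q_j}$ for $j\notin B$. Let $d_j=\min\{g_i:j\preceq i\}$ for
every $j$.
\item Let $h_b=\max\{r_j: j=b\text{ or }d_j<d_b\}$ for $b\in B$, and $h_j=r_j$
for $j\notin B$. Steps 3--5 use the heads $\tilde r_j=\max\{h_i:i\preceq j\}$.
\item Compute Schrage's schedule $\sigma_0$. Let $X$ be the set of jobs before
$z$ in $\sigma_0$.
\item Let $H$ consist of the jobs $j\in X$ such that $d_j<d_z$ or $j\preceq b$ for
some $b\in B\cap(X\cup\{z\})$. Compute $R=TRIM(X,H)$.
\item Output Schrage's sequence for $X\setminus R$, then $z$, then $R$ in order
of index, and then the remaining jobs in the order of $\sigma_0$.
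\end{enumerate}

\begin{lemma}\label{l:list}
$LIST$ runs in time $(1/\eps)^{O(1/\eps)}(n\log n+e)$, and all its sequences
respect $\prec$. For every schedule $\sigma^*$ that respects $\prec$, the list
contains a sequence $\sigma$ with
\[
s_z(\sigma)\leq s_z(\sigma^*)\qquad\text{and}\qquad
L_{\max}(\sigma)\leq(1+\eps)L_{\max}(\sigma^*).
\]
\end{lemma}

\begin{proof}
There are at most $(N+1)^{N+1}$ choices, and each takes time $O(n\log n+nN+e)$.

\emph{Precedence.} The values $\tilde r_j$ and $d_j$ are non-decreasing along
$\prec$, so both runs of Schrage's algorithm respect $\prec$. The sets $X$ and
$H$ are closed under predecessors, and $H$ contains all predecessors of $z$. If
$j\in R$ and $j\prec i\in X$, then $i\notin H$ and $TRIM$ collects $i$ before
$j$. Hence $X\setminus R$ is closed under predecessors, and Step~5 respects
$\prec$.

\emph{Condition (\ref{e:S}).} We show that
\begin{equation}\label{e:SB}
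b\in B\ \text{ and }\ d_j<d_b\quad\Longrightarrow\quad\tilde r_j\leq\tilde r_b .
\end{equation}
Indeed, $\tilde r_j=h_i$ for some $i$ with $d_i\leq d_j$, and $h_i=r_{i'}$ for
some $i'$ with $d_{i'}\leq d_i<d_b$. Thus $\tilde r_j\leq h_b\leq\tilde r_b$.

\emph{The right choice.} We may assume that $\sigma^*$ starts every job as early
as its sequence allows. Let $s_j^*$ and $C_j^*$ be its start and completion
times. Take $L=\up{L_{\max}(\sigma^*)}$ and $g_b=\up{C_b^*}$. Then
$C_j^*\leq g_j$ for every $j$. Since $\sigma^*$ respects $\prec$, we get
\begin{equation}\label{e:due}
C_j^*\leq d_j,\qquad d_j+q_j\leq L_{\max}(\sigma^*)+2\delta .
\end{equation}
All due dates are multiples of $\delta$, so $d_b=\up{C_b^*}$ for $b\in B$. If
$b\in B$ and $d_j<d_b$, then $C_j^*\leq d_b-\delta<C_b^*$, and $j$ comes before
$b$ in $\sigma^*$. It follows that $h_j\leq s_j^*$, and then
$\tilde r_j\leq s_j^*$, for every $j$. So $\sigma^*$ respects the new heads and
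due dates, and $\omega(J)\leq0$. By Lemma~\ref{l:sch}, Schrage's schedule of any
subset of $J$ completes each job $j$ by $d_j+\delta$.

\emph{The start of $z$.} Let $b\in B\cap X$. If $d_b>d_z$, then (\ref{e:SB}) would
put $z$ before $b$ in $\sigma_0$. Hence $C_b^*\leq d_b\leq d_z<C_z^*+\delta$. As
$p_b>\delta$, job $b$ comes before $z$ in $\sigma^*$. So do the predecessors of
$b$ and of $z$, and the jobs with $d_j<d_z$. Therefore $C(H)\leq s_z^*$.
Moreover,
\[
C(X)\leq s_z(\sigma_0)\leq d_z+\delta-p_z\leq s_z^*+2\delta .
\]
The set $X\setminus H$ contains no job of $B$. Lemma~\ref{l:trim} gives
$p(R)\leq3\delta$ and $C(X\setminus R)\leq s_z^*$. In the output, $z$ can start
at $\max\{C(X\setminus R),\tilde r_z\}$, which is at most $s_z^*$ and at most
$s_z(\sigma_0)$.

\emph{The lateness.} Every job $j\in(X\setminus R)\cup\{z\}$ completes by
$d_j+\delta$. The jobs of $R$ are released by $s_z(\sigma_0)$ and have
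$d_j\geq d_z$. They complete by $C_z(\sigma_0)+3\delta\leq d_j+4\delta$. The
remaining jobs complete at most $3\delta$ later than in $\sigma_0$. Restoring the
original heads delays no job. By (\ref{e:due}),
\[
L_{\max}(\sigma)\leq L_{\max}(\sigma^*)+6\delta\leq(1+18/N)L_{\max}(\sigma^*),
\]
and $18/N\leq\eps$.
\end{proof}

\begin{theorem}\label{t:12}
For one machine with precedence constraints, one can compute
$(1/\eps)^{O(1/\eps)}$ schedules in time $(1/\eps)^{O(1/\eps)}(n\log n+e)$ with
the following property. For every schedule $\sigma^*$, one of them has
$C_{\max}\leq C_{\max}(\sigma^*)$ and
$L_{\max}\leq(1+\eps)L_{\max}(\sigma^*)$. In particular, $\Pi_1$ and $\Pi_2$
admit an EPTAS.
\end{theorem}

\begin{proof}
Add a job $z$ with $r_z=p_z=q_z=0$ that succeeds all other jobs. Then $s_z$ is the
makespan, and Lemma~\ref{l:list} applies. The list approximates the Pareto
frontier. For $\Pi_1$, return its best member with $C_{\max}\leq d$. If there is
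none, the instance is infeasible.
\end{proof}

\section{EPTAS for the third and fourth scenarios}

\begin{theorem}\label{t:34}
$\Pi_3$ and $\Pi_4$ admit $(1+\eps)$-approximation algorithms with running time
$(1/\eps)^{O(1/\eps)}(n\log n+e)$.
\end{theorem}

\begin{proof}
We try all the cases below and return the best feasible schedule. Let
$\Delta=T_2-T_1$.

Consider $\Pi_3$. If an optimal schedule ends by $T_1$, use Theorem~\ref{t:12}
with $d=T_1$. Otherwise add a job $z$ with $r_z=T_1$, $p_z=\Delta$, $q_z=0$ and no
precedence relation. Inserting $z$ at $T_1$ does not change the value of the
optimal schedule, since some job completes after $T_2$. By Lemma~\ref{l:list},
the list contains a sequence with $s_z=T_1$ and $L_{\max}\leq(1+\eps)L^*$.
Delete $z$ from it.

For $\Pi_4$ there are three cases.

\emph{Case 1: $\Delta\leq\eps P/4$.} Ignore the interval and apply
Theorem~\ref{t:12} with accuracy $\eps/2$. Let $j$ be the first job that starts or
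completes in the interval, if there is one. Delay $j$ and all later jobs by
$\Delta$. If $j$ now starts in the interval, delay them by $\Delta$ again. The
schedule becomes feasible, at a cost of at most $2\Delta\leq\eps L^*/2$.

\emph{Case 2: some optimal schedule has no straddling job.} This schedule is
feasible for $\Pi_3$, and every schedule for $\Pi_3$ is feasible for $\Pi_4$. Use
the scheme for $\Pi_3$.

\emph{Case 3: $\Delta>\eps P/4$, and a job $z$ straddles the interval in an optimal
schedule.} Since $p_z\geq\Delta$, there are fewer than $4/\eps$ candidates for $z$.
For each of them, raise $r_z$ to $\max\{r_z,T_2-p_z\}$ and run $LIST$. Every
sequence with $s_z\leq T_1$ is feasible for $\Pi_4$. For the right $z$, one of them
has $L_{\max}\leq(1+\eps)L^*$ by Lemma~\ref{l:list}.
\end{proof}

\section{Approximation scheme for the fifth scenario: $k$ intervals on $m$ machines}

With several intervals, filling the time between them is an exact packing
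problem. We solve it by a dynamic program over the jobs in order of release. The
program also has to keep track of about $1/\eps^2$ workloads between any two
intervals, because they determine the lateness. These workloads are needed only
approximately, and we show that they add nothing to the exponent of $P$ or of
$|I|$.

\subsection{Defining a structure for the schedule}

Suppose that the instance is feasible. Rounding start times down preserves
feasibility, so there is an optimal schedule $\sigma^*$ with integer times
$s_j^*$ and $C_j^*$. Its value is at most $\max_jr_j+P+\max_jq_j$ plus the largest
finite endpoint of an interval. In this section $N=\lceil9/\eps\rceil$. We guess
four pieces of information.

\emph{(G1) The value.} Guess a power $L$ of $1+1/N$ with
$L^*\leq L\leq(1+1/N)L^*$, and put $\delta=L/N$. Then $P\leq mL$, and all heads and
tails are at most $L$.

\emph{(G2) The anchors.} For each ONA interval, guess the job that straddles it,
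if any. One job may straddle several consecutive intervals. For each straddling
job $z$, guess a cell $[g\delta,(g+1)\delta]$ containing $s_z^*$. Consider the
integer starts $s\geq r_z$ in this cell at which $z$ respects all intervals of
its machine and straddles exactly the guessed ones. They form an integer range
$[\ell,u]$. We call $z$ an \emph{anchor} of length $\pi=p_z$ with range
$[\ell,u]$. Each interval $]T_1,T_2[$ that is not straddled is also an anchor,
with $\pi=T_2-T_1$ and $\ell=u=T_1$. Every anchor satisfies
\begin{equation}\label{e:anc}
u-\ell\leq\min\{\delta,P\},\qquad u<\ell+\pi .
\end{equation}

The anchors cut the machines into \emph{windows}. Each anchor ends one
\emph{bounded} window, which may have length zero. There are between $1$ and $k$
bounded windows, and at most $K=k+m$ windows in all. For a bounded window $i$, we
write $\ell_i,u_i,\pi_i$ for the data of its anchor, and $i^+$ for the next window
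on its machine, if there is one. If the anchor starts at
$\beta_i\in[\ell_i,u_i]$, then $i^+$ begins at $\alpha_{i^+}=\beta_i+\pi_i$. The
first window of a machine begins at $\alpha_i=0$. Let $\alpha_i^*$ and
$\beta_i^*$ be these times in $\sigma^*$, and let $X_i^*$ be the set of jobs that
$\sigma^*$ processes in window $i$. If $i^+$ is bounded, then (\ref{e:anc}) gives
$u_i<\alpha^*_{i^+}\leq u_{i^+}$.

From now on, ``job'' means a job that is not an anchor. A job is \emph{big} if
$p_j>\delta$, and \emph{small} otherwise. There are fewer than $mN$ big jobs.

\emph{(G3) The big jobs.} For each big job $b$, guess its window and the due date
$d_b=\up{C_b^*}$.

\emph{(G4) The classes.} A small job $j$ has due date $d_j=\up{L-q_j}$ and
\emph{class} $(\lfloor r_j/\delta\rfloor,d_j)$. There are at most $D=K(N+1)^2$
pairs of a window and a class. Guess the pairs $(i,\chi)$ such that $X_i^*$
contains a small job of class $\chi$, and call them \emph{allowed}.

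For the right guess, every job satisfies
\begin{equation}\label{e:due5}
C_j^*\leq d_j,\qquad d_j+q_j\leq L+\delta .
\end{equation}
We discard a guess if some range is empty, if some $u_i\geq u_{i^+}$, or if the
bounds stated in (G1) fail.

\subsection{Description of the scheme for $\Pi_5$}

Each job $j$ has a \emph{release event} at time $r_j$. Each bounded window $i$ has
a \emph{closing event} at time $u_i$. Fix a chronological order of the events, with
releases before closings in case of a tie. The first window of a machine is
\emph{open} from the beginning, and $i^+$ opens when $i$ closes. Each bounded window
has a counter $c_i$, initially $0$. A \emph{run} passes through the events as
follows.

\begin{itemize}
\item \emph{Release of $j$ at time $t$.} If $j$ is small, it \emph{enters} a window
that forms an allowed pair with its class. In addition, the run may select any set
of big jobs that have not yet entered and satisfy $r_b\leq t\leq d_b-p_b$. These
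enter their guessed windows. All entering jobs receive the head $\tilde r=t$.

No job may enter a closed window. No job may enter a window that received a big job
of larger due date at an earlier event.

If jobs of total length $y>0$ enter the bounded window $i$, then $c_i$ becomes
$\max\{c_i,t\}+y$ if $i$ is open, and $c_i+y$ if it is not yet open.
\item \emph{Closing of $i$.} Put $\beta_i=\max\{c_i,\ell_i\}$. The run must satisfy
$\beta_i\leq u_i$. If $i^+$ is bounded, add $\alpha_{i^+}=\beta_i+\pi_i$ to
$c_{i^+}$.
\end{itemize}
At the end, all big jobs must have entered.

Let $X_i$ be the set of jobs that enter window $i$, and give them the heads
$\hat r_j=\max\{\tilde r_j,\alpha_i\}$. A job that enters before $i$ opens has
$\tilde r_j<\alpha_i$ by (\ref{e:anc}). So the value of $c_i$ at closing is the time
at which $X_i$ is finished if it is processed from $\alpha_i$ in order of entry.
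This order is sorted by heads. Hence, with respect to the heads $\hat r_j$,
\begin{equation}\label{e:beta}
\beta_i=\max\{\ell_i,\alpha_i,C(X_i)\}.
\end{equation}

The \emph{schedule of a run} starts each anchor at $\beta_i$ and processes each
$X_i$ by Schrage's algorithm with the data $\hat r_j,d_j$. By (\ref{e:beta}), $X_i$
stays inside its window. Every interval is covered by an anchor, so this schedule
is feasible.

The \emph{signature} of a run is the vector in $\mathbb{R}^D$ whose entry
$(i,\chi)$ is the total length of the small jobs of class $\chi$ in $X_i$. The next
lemma lets us approximate all possible signatures at once.

\begin{lemma}\label{l:path}
Consider a layered digraph with a source, a sink and $E$ arcs in $h$ layers. Each
arc $a$ carries a vector $v(a)\in\mathbb{Q}^D$ and a non-decreasing map $\varphi_a$
of $\mathbb{Z}\cup\{\infty\}$ to itself. Suppose that $\|v(a)\|_2\leq\lambda_t$ for
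all arcs of layer $t$, where $\sum_t\lambda_t\leq1$. The vector $v(Q)$ of a path $Q$
is the sum of the vectors of its arcs. Its value is obtained by applying their maps
to $0$, in order.

For rational $0<\eta<1$, one can compute a list of source--sink paths with
$(2D/\eta)^{O(D)}hE$ operations and map evaluations, such that the following holds.
For every source--sink path $Q^*$, some listed path $Q$ has no larger value and
satisfies $\|v(Q)-v(Q^*)\|_2\leq\eta$.
\end{lemma}

\begin{proof}
See Appendix 1.
\end{proof}

We represent runs by paths as follows. Choose a bounded window $i_0$ that is the
last bounded window on its machine. No other counter depends on $c_{i_0}$. A vertex
records the number of events passed, the set of big jobs that have entered, and all
counters except $c_{i_0}$. An arc is a permitted choice at the next event. A final
layer joins to the sink the vertices at which all big jobs have entered.

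The map of an arc is the update of $c_{i_0}$. At the closing of $i_0$, it sends
values above $u_{i_0}$ to $\infty$. All these maps are non-decreasing and fix
$\infty$. Thus runs correspond exactly to source--sink paths of finite value.

An arc at which a small job $j$ of class $\chi$ enters window $i$ carries
$p_j/(mL)$ times the unit vector of $(i,\chi)$. All other arcs carry $0$. Since
$P\leq mL$, Lemma~\ref{l:path} applies.

\medskip\noindent\textbf{Algorithm $SWEEP(I,\eps)$}
\begin{description}
\item[\textsc{Input:}] An instance $I$ of $\Pi_5$ and an accuracy $\eps$.
\item[\textsc{Output:}] A feasible schedule with $L_{\max}\leq(1+\eps)L^*$, or a
report that $I$ is infeasible.
\end{description}
\begin{enumerate}
\item For each guess (G1)--(G4), build the digraph and apply Lemma~\ref{l:path} with
$\eta=1/(mND)$.
\item For each listed path of finite value, compute the schedule of its run.
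\item Return the best feasible schedule found. If there is none, report
infeasibility.
\end{enumerate}

\subsection{Proof of the scheme for $\Pi_5$}

The next two lemmas refer to the right guess.

\begin{lemma}\label{l:run}
There is a run with $X_i=X_i^*$ for every window $i$.
\end{lemma}

\begin{proof}
Send each small job to its window in $\sigma^*$. For a big job $b\in X_i^*$, consider
$b$ and the jobs $j\in X_i^*$ with $d_j<d_b$. Let $b$ enter at the last of their
release events. Each such $j$ has $C_j^*\leq d_b-\delta<C_b^*$, so it comes before
$b$ in $\sigma^*$. Hence
\[
r_b\leq\tilde r_b\leq s_b^*\leq d_b-p_b .
\]
Each such $j$ also enters no later than $b$. This is clear if $j$ is small. If $j$ is
big, the set of jobs considered for $j$ is contained in the set considered for $b$.

Every job of a bounded window $i$ has $\tilde r_j\leq s_j^*\leq u_i$, so it enters
before $i$ closes. It remains to check the closing conditions, which we do by
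induction along each machine. If $\alpha_i\leq\alpha_i^*$, then
$\hat r_j\leq s_j^*$ on $X_i^*$, and so $C(X_i^*)\leq\beta_i^*$. By (\ref{e:beta}) we
get $\beta_i\leq\beta_i^*\leq u_i$, and hence $\alpha_{i^+}\leq\alpha^*_{i^+}$.
\end{proof}

\begin{lemma}\label{l:sig}
Suppose that the signature of a run is within $\ell_1$-distance $\delta$ of the
signature of the run in Lemma~\ref{l:run}. Then its schedule has
$L_{\max}\leq L+4\delta$.
\end{lemma}

\begin{proof}
Fix a window $i$, and use the heads $\hat r_j$. By the entry rule, $X_i$ satisfies
(\ref{e:S}). By (\ref{e:anc}), $\alpha_i^*\geq\alpha_i-\delta$.

Let $\emptyset\neq Y\subseteq X_i$. Let $Y^*\subseteq X_i^*$ consist of the big jobs
of $Y$ and of the small jobs of $X_i^*$ whose class occurs in $Y$. Only allowed pairs
are used, so $Y^*\neq\emptyset$. The assumption on the signatures gives
$p(Y)\leq p(Y^*)+\delta$.

In $\sigma^*$, every job of $Y^*$ completes by $d(Y)$. We claim that none starts
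before $\min_{j\in Y}\hat r_j-\delta$. All of them start at or after
$\alpha_i^*\geq\alpha_i-\delta$. A big job $b\in Y$ has
$s_b^*>d_b-\delta-p_b\geq\tilde r_b-\delta$. A small job in the class of $j\in Y$ is
released after $\tilde r_j-\delta$. This proves the claim, and therefore
\[
\min_{j\in Y}\hat r_j+p(Y)\leq d(Y)+2\delta .
\]
So $\omega(X_i)\leq2\delta$, and Lemma~\ref{l:sch} gives $C_j\leq d_j+3\delta$. By
(\ref{e:due5}), $C_j+q_j\leq L+4\delta$. Finally, a straddling job starts at most
$\delta$ later than in $\sigma^*$.
\end{proof}

\begin{theorem}\label{t:5}
$SWEEP$ is a $(1+\eps)$-approximation algorithm for $\Pi_5$. Its running time is
\[
\Big(\frac{k+m}{\eps}\Big)^{O((k+m)/\eps^2)}\,|I|^{O(k)}\,P^{k-1},
\]
where the hidden constants are absolute.
\end{theorem}

\begin{proof}
For the right guess, let $Q^*$ be the path of the run in Lemma~\ref{l:run}. The path
$Q$ given by Lemma~\ref{l:path} has finite value, so it is a run. The two signatures
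have $\ell_1$-distance at most $\sqrt D\,\eta\,mL\leq\delta$. By Lemma~\ref{l:sig},
the output is feasible and satisfies
\[
L_{\max}\leq(1+4/N)(1+1/N)L^*\leq(1+\eps)L^* .
\]

The number of guesses is $O(N|I|)\cdot((n+1)N)^k\cdot(K(N+1))^{mN}\cdot2^D$. A counter
equals a base value plus an integer in $[0,2P]$. The base value is $0$, a release
time, or the number $\ell+\pi$ of the preceding anchor; here we use (\ref{e:anc}). So
a counter takes at most $(n+2)(2P+1)$ values, and a vertex records at most $k-1$
counters. The digraph has $h\leq n+k+1$ layers and at most
\[
h\,K\,4^{mN}\big((n+2)(2P+1)\big)^{k-1}
\]
arcs. Since $D=O((k+m)/\eps^2)$, Lemma~\ref{l:path} gives the stated time.
\end{proof}

\section{Lower bounds for the fifth scenario}

A \emph{pattern} fixes $m$, the number of intervals on each machine, and the type of
each interval. A machine without intervals is \emph{free}. All intervals constructed
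in this section are finite. Part (a) below is the usual \textsc{Partition} argument,
adapted to arbitrary patterns. Part (c) uses the standard reduction from
\textsc{Clique} to the partially ordered knapsack problem (see \cite{JN}). The main
statement is (b).

\begin{theorem}\label{t:low}
Fix a pattern with $k\geq2$ intervals and a constant $\rho\geq1$. If the pattern has a
free machine, assume that $\rho<3/2$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, $\Pi_5$ with this pattern has no polynomial
$\rho$-approximation algorithm.
\item[(b)] Under SETH, it has no $\rho$-approximation algorithm with running time
$|I|^{O(1)}P^{k-1-\eta}$, for any $\eta>0$.
\item[(c)] Let $m=1$ and $k=2$, and allow precedence constraints. Unless
$\mathrm{P}=\mathrm{NP}$, there is no pseudo-polynomial $\rho$-approximation
algorithm.
\end{enumerate}
\end{theorem}

By (a) and Theorem~\ref{t:5}, a pattern with at least one interval admits a PTAS
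exactly when $k=1$, unless $\mathrm{P}=\mathrm{NP}$. In contrast with the makespan
problem of \cite{DJPT}, a free machine does not help.

We use an auxiliary problem, \textsc{Packing}. Its input consists of non-negative
integers $Q_0,\ldots,Q_{k-1}$ with sum $Q$, and jobs of total length $Q$ with heads at
most $Q_0$. It asks for a partition of the jobs into sets $X_0,\ldots,X_{k-1}$ with
$p(X_i)=Q_i$ for all $i$ and $C(X_0)\leq Q_0$. The heads matter only in $X_0$.

\begin{lemma}\label{l:pack}
Under the assumptions of Theorem~\ref{t:low}, \textsc{Packing} can be decided by one
call to a $\rho$-approximation algorithm. The call uses $O(1)$ additional jobs, and
$P$ and all other numbers in it are $O(Q)$.
\end{lemma}

\begin{proof}
Let $F=Q+1$ and $W=4kF$. If no machine is free, put $G=0$. Otherwise choose an integer
$G=O(W)$ with $\rho(2G+W)<3G$. Let $\Omega=\lfloor\rho(2G+W)\rfloor+1$.

Lay out $k$ windows, as many on each machine as it has intervals. Window $0$ has length
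$Q_0$ and is the first on its machine. Window $i\geq1$ has length $F+Q_i$. The first
window on a machine begins at time $G$, and consecutive windows are separated by an
interval of length $F+1$. All windows end by $G+W$. The last interval of a machine
extends from the end of its last window to $\Omega$.

Increase all heads by $G$ and give all jobs the tail $G$. Add $k-1$ \emph{fillers} of
length $F$, with head and tail $G$. For each free machine, add a \emph{giant} of length
$2G+W$, with head and tail $0$.

Suppose that the partition exists. Put the giants on the free machines and $X_0$ in
window $0$. In window $i\geq1$, process a filler and then $X_i$. All heads have passed
when the filler ends. Hence $L^*\leq2G+W$.

Conversely, take a schedule with $L_{\max}\leq\rho(2G+W)<\Omega$. On a machine with
intervals, all jobs complete before the last interval, and so by $G+W$. The giants
therefore run on the free machines. A giant that shares its machine with another job
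forces $L_{\max}\geq3G$. So each free machine processes one giant and nothing else.

The other jobs start at or after $G$ and are too short to straddle an interval. They lie
in the windows and fill them exactly. Window $0$ holds no filler and no window holds two,
so each window $i\geq1$ holds exactly one. Removing the fillers gives the partition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
(a) \textsc{Partition} is the case of \textsc{Packing} with zero heads, $Q_0=Q_1$ and
all other $Q_i=0$. Apply Lemma~\ref{l:pack}.

(b) See Appendix 2.

(c) Take a graph $(V,A)$ and an integer $c\leq|V|$ with $\binom c2\leq|A|$. Create a job
of length $|A|+1$ for each vertex. Create a unit job for each edge, preceded by the jobs
of its two endpoints. Heads and tails are zero. The first window is $[0,Q_0]$ with
$Q_0=c(|A|+1)+\binom c2$. It is followed by an interval of length $|A|+2$ and a window
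of length $P-Q_0$, which ends at $W=P+|A|+2$. The second interval is
$]W,\lfloor\rho W\rfloor+1[$.

Either $L^*=W$ or $L^*>\rho W$. The first case holds exactly when some
predecessor-closed set of jobs has length $Q_0$. Such a set has $c$ vertices and
$\binom c2$ edges, so it exists exactly when the graph has a clique of size $c$. All
numbers are polynomially bounded.
\end{proof}

\section{Conclusions}

For one machine, the four scenarios of \cite{KK} admit efficient approximation schemes
under arbitrary precedence constraints. For independent jobs on a fixed number of
identical machines, $k$ non-availability intervals cost a factor $P^{k-1}$, and this
exponent is optimal under SETH. Precedence constraints and a second interval together
rule out any constant ratio in pseudo-polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

The lower bound in Theorem~\ref{t:low}(b) uses release times. We do not know whether it
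holds under SETH on one machine without them. The corresponding question for bin packing
is posed in \cite{BDW}. We also leave open whether Theorem~\ref{t:5} extends to the case
where $m$ is part of the input.

\begin{thebibliography}{99}
\bibitem{ABHS} A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds
for Subset Sum and Bicriteria Path. \emph{ACM Trans. Algorithms} 18(1), 2022.
\bibitem{AND} A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. Scheduling lower bounds
via AND Subset Sum. arXiv:2003.07113.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.} 6, 1956.
\bibitem{Bra} N. Brauner, G. Finke, H. Kellerer, V. Lebacque, C. Rapine, C. Potts,
V. Strusevich. Operator non-availability periods. \emph{4OR} 7, 2009.
\bibitem{BDW} K. Bringmann, A. D\"urr, K. W\k{e}grzycki. Tight (S)ETH-based lower bounds
for pseudopolynomial algorithms for bin packing and multi-machine scheduling.
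arXiv:2603.12999, 2026.
\bibitem{DJPT} F. Diedrich, K. Jansen, F. Pascual, D. Trystram. Approximation algorithms
for scheduling with reservations. \emph{Algorithmica} 58, 2010.
\bibitem{HS89} L. Hall, D. Shmoys. Approximation schemes for constrained scheduling
problems. \emph{Proc. FOCS}, 1989.
\bibitem{HS90} L. Hall, D. Shmoys. Near-optimal sequencing with precedence constraints.
\emph{Proc. IPCO}, 1990.
\bibitem{HS92} L. Hall, D. Shmoys. Jackson's rule for single-machine scheduling: making a
good heuristic better. \emph{Math. Oper. Res.} 17, 1992.
\bibitem{HB} A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten. One-exact
approximate Pareto sets. arXiv:1908.10561.
\bibitem{JN} D. Johnson, K. Niemi. On knapsacks, partitions, and a new dynamic programming
technique for trees. \emph{Math. Oper. Res.} 8, 1983.
\bibitem{KK} I. Kacem, H. Kellerer. Approximation schemes for minimizing the maximum
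lateness on a single machine with release times under non-availability or deadline
constraints. arXiv:1708.05102, 2017.
\bibitem{KKS} I. Kacem, H. Kellerer, M. Seifaddini. Efficient approximation schemes for the
maximum lateness minimization on a single machine with a fixed operator or machine
non-availability interval. \emph{J. Comb. Optim.} 32, 2016.
\bibitem{LRB} J. K. Lenstra, A. Rinnooy Kan, P. Brucker. Complexity of machine scheduling
problems. \emph{Ann. Discrete Math.} 1, 1977.
\bibitem{Mas} M. Mastrolilli. Efficient approximation schemes for scheduling problems with
release dates and delivery times. \emph{J. Scheduling} 6, 2003.
\bibitem{PY} C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and
optimal access of web sources. \emph{Proc. FOCS}, 2000.
\bibitem{Rap} C. Rapine, N. Brauner, G. Finke, V. Lebacque. Single machine scheduling with
small operator-non-availability periods. \emph{J. Scheduling} 15, 2012.
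\end{thebibliography}

\section*{Appendix 1: Proof of Lemma~\ref{l:path}}

The lemma is an additive analogue of a one-exact approximate Pareto set \cite{PY,HB}.
Rounding all coordinates in every layer would cost a factor $h^{D}$. We round the whole
vector only a bounded number of times. In between, we control the error in a single
direction, as in Blackwell's approachability argument \cite{Bla}.

\medskip
\begin{proof}
Let $\gamma=\eta^2/8$, and call $\lambda_t$ the weight of layer $t$. Cut the layers
greedily into consecutive segments: a segment takes the next layer and is extended as long
as its weight stays at most $\gamma$. Each segment is then a single layer or has weight at
most $\gamma$. Two consecutive segments weigh more than $\gamma$ together, so there are
$s\leq2/\gamma+1$ segments.

Put $\xi=\eta^2/(28s)$ and partition $\mathbb{R}^D$ into grid cubes of side $\xi/D$. Their
diameter is at most $\xi$. A \emph{direction} is a grid point of norm at most $3$. There are
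$(2D/\eta)^{O(D)}$ directions, and the same bound holds for the cubes that meet the unit
ball.

\emph{Algorithm.} Begin with the empty path at the source. For each segment, form
\emph{candidates} by extending the kept paths through the segment, as described next. Then,
for each end vertex and each cube, keep one candidate of least value among those whose
vector lies in the cube.

If the segment is a single layer, all extensions are candidates. Otherwise, do the following
for each cube $\Gamma$ and each direction $w$. Give each arc $a$ of the segment the integer
\emph{score} $\lfloor h\,(w\cdot v(a))/\xi\rfloor$. Consider the extensions of the kept paths
whose vector lies in $\Gamma$. For each end vertex and each total score within the segment,
one such extension of least value becomes a candidate.

The maps are non-decreasing, so these candidates can be computed layer by layer, keeping one
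path for each vertex and partial score. There are $O(h/\xi)$ possible scores. This gives the
stated running time. The output consists of the paths kept at the sink.

\emph{Analysis.} Let $Q_t^*$ be the part of $Q^*$ in the first $t$ segments, and let
$\Lambda_t$ be the weight of segment $t$. We construct kept paths $Q_t$ by induction, starting
with the empty path $Q_0$. The path $Q_t$ has the same end vertex as $Q_t^*$ and no larger
value, and the error $x_t=v(Q_t)-v(Q_t^*)$ satisfies
\begin{equation}\label{e:pot}
\|x_t\|^2\leq\|x_{t-1}\|^2+4\gamma\Lambda_t+14\xi .
\end{equation}
All norms are Euclidean. Path vectors have norm at most $1$, so $\|x_t\|\leq2$. Let $y^*$ be
the vector of the part of $Q^*$ in segment $t$.

If the segment is a single layer, extend $Q_{t-1}$ by the arc of $Q^*$, and put $y=y^*$.

Otherwise let $\Gamma$ be the cube containing $v(Q_{t-1})$, and let $w$ be a direction with
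$\|w-x_{t-1}\|\leq\xi$. The extension of $Q_{t-1}$ along $Q^*$ competes in the computation for
$(\Gamma,w)$. So some candidate has the same end vertex, the same score and no larger value. It
consists of a kept path with vector in $\Gamma$, followed by a part whose vector we call $y$.
The scores are equal, and there are at most $h$ arcs, so $|w\cdot(y-y^*)|\leq\xi$. Also
$\|y-y^*\|\leq2\Lambda_t\leq2\gamma\leq1$. Hence
\[
x_{t-1}\cdot(y-y^*)\leq2\xi,\qquad\|y-y^*\|^2\leq4\gamma\Lambda_t .
\]

In both cases, $x'=x_{t-1}+y-y^*$ satisfies $\|x'\|\leq3$ and
\[
\|x'\|^2\leq\|x_{t-1}\|^2+4\gamma\Lambda_t+4\xi .
\]
Let $Q_t$ be the path kept for the end vertex and the cube of our candidate. Its value is at
most that of $Q_t^*$. We have changed paths within a cube at most twice, so
$\|x_t-x'\|\leq2\xi$. Thus $\|x_t\|^2-\|x'\|^2\leq2\xi(2+3)$, which proves (\ref{e:pot}).
Summing over the segments gives $\|x_s\|^2\leq4\gamma+14s\xi=\eta^2$.
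\end{proof}

\section*{Appendix 2: Proof of Theorem~\ref{t:low}(b)}

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}.
\emph{Under SETH, for every $\eta'>0$ there is $\zeta>0$ such that \textsc{Subset Sum} with
$\nu$ numbers and target $t$ cannot be solved in time $O(t^{1-\eta'}2^{\zeta\nu})$.}

Spreading the digits of a sum over $k-1$ bins, with one more bin for unused items, follows
\cite{BDW}. Turning a family of inequalities into equalities by one weighted sum follows
\cite{AND}. The reduction to $Pk|r_j|C_{\max}$ in \cite{BDW} has release constraints on every
machine. On a single machine we have them in only one window, and we show that this is enough.

\medskip
\begin{proof}
Put $h=k-1$ and assume that $\eta<1$. Let $s$ be a large constant, to be fixed at the end. Take a
\textsc{Subset Sum} instance in which all numbers are at most $t$.

\emph{Digits.} Split the numbers into $s$ groups of size $\lceil\nu/s\rceil$, padding with zeros,
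and let $M=2^{\lceil\nu/s\rceil}\geq2$. List the subset sums of group $g$ as $\tau_g(x)$ for
$0\leq x<M$, with $\tau_g(0)=0$. Let $Z=\lfloor(\nu t)^{1/h}\rfloor+1$ and write
\[
\tau_g(x)=\sum_{i=1}^h\tau_{g,i}(x)Z^{i-1},\qquad0\leq\tau_{g,i}(x)<Z .
\]
Enumerate all integers $0\leq t_1,\ldots,t_h<sZ$ with $\sum_it_iZ^{i-1}=t$. There are at most
$s^h$ such tuples, since each $t_i$ is determined modulo $Z$ by the earlier ones. Enumerate also
the integers $0\leq A_1\leq s(M-1)$ and $0\leq A_2<s^2M$. The instance is solvable if and only
if, for one of these $O(M^2)$ choices, there are $x_1,\ldots,x_s\in\{0,\ldots,M-1\}$ with
\begin{equation}\label{e:ss}
\sum_gx_g=A_1,\qquad\sum_gg\,x_g=A_2,\qquad\sum_g\tau_{g,i}(x_g)=t_i\quad(1\leq i\leq h).
\end{equation}
For each choice we build an instance of \textsc{Packing} that is equivalent to (\ref{e:ss}).

\emph{Jobs.} Put $a_i=M^{i-1}$ for $i<h$, and $a_h=-\sum_{i<h}a_i$. For integers $0\leq y_i<M$,
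\begin{equation}\label{e:eq}
\sum_ia_iy_i=0\iff y_1=\cdots=y_h .
\end{equation}
To see this, write the sum as $\sum_{i<h}M^{i-1}(y_i-y_h)$ and reduce modulo $M$ repeatedly.

Let $c=sh$. We write numbers with five fields, the most significant first. The last four fields
have the radices $c(s+1)^c$, $2cM^h$, $csM$ and $cZ$. For $1\leq g\leq s$, $1\leq i\leq h$ and
$0\leq x<M$, create a job $(g,i,x)$ of length
\[
\big[\,1\ \big|\ (s+1)^{(g-1)h+i-1}\ \big|\ M^h+a_ix\ \big|\ gx\ \big|\ \tau_{g,i}(x)\,\big].
\]
Since $|a_ix|<M^h$, all entries are non-negative, and adding at most $c$ lengths produces no
carry. For $1\leq i\leq h$ let
\[
Q_i=\Big[\,s\ \Big|\ \sum_g(s+1)^{(g-1)h+i-1}\ \Big|\ sM^h+a_iA_1\ \Big|\ A_2\ \Big|\ t_i\,\Big].
\]
These entries also lie within their ranges. Let $Q_0$ be the total length minus
$\sum_{i\geq1}Q_i$. It is positive, because there are $shM\geq h(s+1)$ jobs. Let $V_g$ be the
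total length of the jobs $(g',i,x)$ with $g'\geq g$ and $x\neq0$. The jobs of group $g$ have the
head $r^{(g)}=\max\{0,Q_0-V_g\}$. These heads are non-decreasing in $g$ and at most $Q_0$.

\emph{The sets $X_1,\ldots,X_h$.} A set of length $Q_i$ has at most $s$ jobs, by the first field.
There are then no carries, and the fields can be compared separately. By the second field, the
set consists of one job $(g,i,x_{g,i})$ for each $g$. So $p(X_i)=Q_i$ holds exactly when $X_i$
has this form and
\begin{equation}\label{e:bin}
a_i\sum_gx_{g,i}=a_iA_1,\qquad\sum_gg\,x_{g,i}=A_2,\qquad\sum_g\tau_{g,i}(x_{g,i})=t_i .
\end{equation}

\emph{The set $X_0$.} Suppose that $X_1,\ldots,X_h$ satisfy (\ref{e:bin}), and let $X_0$ contain
the other jobs. Put $e_g=\sum_ia_ix_{g,i}$, and let $E=c^2sMZ$ be the unit of the third field.
Compare each chosen job $(g,i,x_{g,i})$ with $(g,i,0)$. The jobs of $X_0$ in the groups
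$g,\ldots,s$ then have total length
\[
Y_g=V_g-E\sum_{g'\geq g}e_{g'}-\theta_g,\qquad0\leq\theta_g<E,
\]
where $\theta_g$ collects the last two fields of the chosen jobs. We always have
$Y_g\leq p(X_0)=Q_0$. The condition $C(X_0)\leq Q_0$ says that $r^{(g)}+Y_g\leq Q_0$ for all $g$,
which is therefore equivalent to $Y_g\leq V_g$ for all $g$. Since the $e_g$ are integers, this in
turn is equivalent to
\begin{equation}\label{e:suf}
\sum_{g'\geq g}e_{g'}\geq0\qquad(1\leq g\leq s).
\end{equation}
The left-hand sides of (\ref{e:suf}) add up to $\sum_gg\,e_g$. By (\ref{e:bin}), this equals
$A_2\sum_ia_i=0$. So (\ref{e:suf}) holds exactly when every $e_g$ is zero. By (\ref{e:eq}), this
means that $x_{g,i}$ does not depend on $i$.

Consequently, a solution of (\ref{e:ss}) gives a solution of \textsc{Packing}, by taking
$x_{g,i}=x_g$. Conversely, a solution of \textsc{Packing} gives values $x_g$ that satisfy the last
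two conditions of (\ref{e:ss}), and hence $\sum_g\tau_g(x_g)=t$. The first condition holds as well
if $h\geq2$, as then $a_1=1$. If $h=1$ it is not enforced, but it is not needed for
$\sum_g\tau_g(x_g)=t$. In all cases, the \textsc{Subset Sum} instance is solvable if and only if
one of the \textsc{Packing} instances is.

\emph{Running time.} For constant $s$, each instance has $O(M)$ jobs and $Q=O(M^{h+2}Z)$. Suppose
that there is a $\rho$-approximation algorithm with running time $|I|^{O(1)}P^{h-\eta}$. By
Lemma~\ref{l:pack}, we can solve all $O(M^2)$ instances in time
\[
O\big(M^{b}\,(\nu+\log t)^{b}\,t^{1-\eta/h}\big),
\]
where $b$ does not depend on $s$. As $M\leq2^{\nu/s+1}$, this is
$O(2^{(b+1)\nu/s}\,t^{1-\eta/(2h)})$. Take $\zeta$ from the cited theorem for
$\eta'=\eta/(2h)$, and choose $s\geq(b+1)/\zeta$. This contradicts SETH.
\end{proof}

\end{document}
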